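# A Short Derivation of Spectral Learning for Refinement HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Stratos, Rush, Cohen and Collins (2013), which expresses the operators of a refinement HMM through observable moments. A single regression identity produces the transition, stopping and emission operators. Applied to the regressor itself, the same identity shows that the hidden changes of basis are invertible, so the subspace lemma of the earlier proof is not needed. We also correct the sampling distribution in the theorem. With the distribution as printed the statement is false; it holds when every position in the data carries equal weight.

## 1 Introduction

In supervised sequence labeling, a learner sees observations $x_1 \dots x_N$ together with labels $a_1 \dots a_N$. A refinement HMM (R-HMM) models such data by attaching a hidden state $h_i$ to each label. Stratos et al. (2013) show that these states need not be recovered. Under rank conditions, certain moments of the visible data give the parameters up to invertible linear maps, and the maps cancel during inference. This is their main result, theorem 5.1.

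Their proof starts from the hidden side of the model. It shows that four hidden matrices are invertible, by the subspace argument of Hsu et al. (2012). It factors five observable blocks through these matrices, following Cohen et al. (2012). It then deduces that two of the blocks are invertible, and cancels.

In this paper, we start from the observable side. The two blocks to be inverted are diagonal matrices of positive singular values. Using the first, we regress an arbitrary function $Y$ of the future on the projected future, with the past as an instrument. The result is the matrix of conditional means of $Y$, multiplied by a matrix $Q$ that does not depend on $Y$. Regressing the projected future on itself must give the identity, so $Q$ is the inverse of the hidden change of basis. This one substitution proves that the inverse exists and puts it where the theorem needs it.

The statement requires one repair. Stratos et al. draw a sequence and then a uniform position in it. This introduces a factor $1/N$, which breaks the conditional independence that their proof invokes. Section 7 gives a one-state counterexample, so the literal statement cannot be proved. We remove the factor, show that no other weighting by length works, and prove the theorem with its original conditions, features, projections and conclusion.

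## 2 Related Work

The closest work is the proof sketched by Stratos et al. (2013) and its model, the argument for latent-variable PCFGs of Cohen et al. (2012; 2014). We know of no later proof for R-HMMs. Both build on the observable operators of Jaeger (2000) and the HMM algorithm of Hsu et al. (2012).

For ordinary HMMs, Johnson (2012) gives a simplified exposition. Foster et al. (2012) give a reduced tensor form and stress conditions that can be checked from data. These accounts, like that of Hsu et al., first identify the span of the singular vectors with the range of a hidden matrix. We omit that step.

Several of our ingredients are known. Hsu et al. (2012, lemma 3) already cancel the contribution of the past as a single factor. Reading the past as an instrumental variable is an idea we take from Boots and Gordon (2012) and Hefny et al. (2015). Cohen et al. (2013) normalize projected features by the singular values. For weighted automata, Balle et al. (2014) use the related fact that rank factorizations differ by a change of basis, and their substring statistics count all positions of a sequence. Our contribution is a shorter route through these ideas to the R-HMM theorem, together with the sampling correction.

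## 3 The R-HMM Model

We keep the symbols of Stratos et al. (2013), so that the statements can be compared directly.

### 3.1 Notation

Let $[n] = \{1, \dots, n\}$, and let $[[\mathcal S]]$ be the indicator of a statement $\mathcal S$. The letter $v$ always denotes a row vector in $\mathbb R^m$, and $\mathrm{diag}(v)$ is the diagonal matrix with the same entries. We regard a tensor as a linear map $v \mapsto C(v)$ with matrix values.

### 3.2 Definition of an R-HMM

An R-HMM has labels $[l]$, hidden states $[m]$ and observations $[n]$. It draws a first pair $(a,h)$ with probability $\pi(a,h)$. At the pair $(a,h)$ it emits $x$ with probability $o(x|a,h)$. Independently of $x$, it then moves to $(b,h')$ with probability $t(b,h'|a,h)$ or stops with probability $f(*|a,h)$. A *full sequence* $s = (a_1 \dots a_N, x_1 \dots x_N, h_1 \dots h_N)$ therefore has probability

$$p(s) = \pi(a_1,h_1) \prod_{i=1}^{N} o(x_i|a_i,h_i) \prod_{i=1}^{N-1} t(a_{i+1},h_{i+1}|a_i,h_i) \; f(*|a_N,h_N).$$

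Deleting the hidden states leaves a *skeletal sequence*. A *run from* $(a,h)$ is the random skeletal sequence produced when the process is started at $(a,h)$.

As in the original setting, $p$ is a distribution on finite sequences. Its mean length $L$ is then finite. Indeed, there are finitely many reachable pairs, and from each of them the process stops within $lm$ steps with positive probability, so $N$ has a geometrically decaying tail.

We collect the parameters into columns $\pi^a$, rows $o^a_x$ and $f^a$, and matrices $T^{b|a}$:

$$[\pi^a]_h = \pi(a,h), \quad [o^a_x]_h = o(x|a,h), \quad [f^a]_h = f(*|a,h), \quad [T^{b|a}]_{h',h} = t(b,h'|a,h).$$

We treat $*$ as a label with a single hidden state and write $T^{*|a} = f^a$.

## 4 The Forward-Backward Algorithm

Labels for an input $x_1 \dots x_N$ are predicted from the marginals

$$\mu(a,i) = \sum_{a_1 \dots a_N :\, a_i = a} p(a_1 \dots a_N, x_1 \dots x_N).$$

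The forward-backward algorithm takes *operators* $\langle C^{b|a}, C^{*|a}, c^1_a, c^a_x \rangle$ and computes

$$\alpha^1_a = c^1_a, \qquad \alpha^{i+1}_b = \sum_{a \in [l]} C^{b|a}(c^a_{x_i})\, \alpha^i_a,$$

$$\beta^N_a = C^{*|a}(c^a_{x_N}), \qquad \beta^i_a = \sum_{b \in [l]} \beta^{i+1}_b\, C^{b|a}(c^a_{x_i})$$

for $1 \le i < N$. (Figure 2 of Stratos et al. starts the backward pass at $N+1$, which reads $x_N$ twice. We start it at $N$.) Their theorem 4.1 describes operators for which the algorithm is correct.

**Theorem 4.1.** *Let $G^a$ and $H^a$ be invertible $m \times m$ matrices for $a \in [l]$, and put $G^* = 1$. Suppose that for all $a \in [l]$, $b \in [l] \cup \{*\}$, $x \in [n]$ and $v$,*

$$C^{b|a}(v) = G^b\, T^{b|a}\, \mathrm{diag}(vH^a)\, (G^a)^{-1}, \qquad c^a_x = o^a_x (H^a)^{-1}, \qquad c^1_a = G^a \pi^a. \tag{1}$$

*Then $\beta^i_a \alpha^i_a = \mu(a,i)$ for all $a$ and $i$.*

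The appendix includes the usual telescoping proof for completeness.

## 5 Spectral Estimation of R-HMMs

We now obtain operators of the form (1) from skeletal sequences. Section 5.1 sets up the random variables, and section 5.2 states the main theorem.

### 5.1 Random Variables

Draw a full sequence $s$ with a marked position $i \in [N]$ according to

$$\Pr(s,i) = p(s)/L. \tag{2}$$

This describes a uniformly chosen position in a large corpus. It replaces the printed distribution $p(s)/N$. Define

$$\begin{aligned}
&X = x_i, \quad A_1 = a_i, \quad A_2 = a_{i+1}, \quad H_1 = h_i, \quad B = [[i=1]], \\
&F_1 = (a_i \dots a_N,\ x_i \dots x_N) && \text{(future)} \\
&F_2 = (a_{i+1} \dots a_N,\ x_{i+1} \dots x_N) && \text{(skip-future)} \\
&P = (a_1 \dots a_i,\ x_1 \dots x_{i-1}) && \text{(past)} \\
&R = (a_i, x_i) && \text{(present)} \\
&D = (a_1 \dots a_N,\ x_1 \dots x_{i-1},\ x_{i+1} \dots x_N) && \text{(destiny)}
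\end{aligned}$$

where $a_{N+1} = *$. The main proof uses (2) only through the following facts, which the original proof also relies on.

**Lemma 5.1.**

*(i) Given $P$ and $(A_1,H_1) = (a,h)$, the future $F_1$ is a run from $(a,h)$. In particular, $F_1$ and $P$ are independent given $(A_1,H_1)$.*

*(ii) Given $D$ and $(A_1,H_1) = (a,h)$, the observation $X$ has distribution $o(\cdot|a,h)$. In particular, $R$ and $D$ are independent given $(A_1,H_1)$.*

*(iii) Given $B = 1$, the sequence $s$ has distribution $p$.*

Let $\phi, \psi, \xi, \upsilon$ be feature functions of the future, past, present and destiny, with column-vector values of dimensions $d_1, d_2, d_3, d_4$. They are arbitrary, provided that their expectations exist. Given projection matrices $\Phi^a, \Psi^a, \Xi^a, \Upsilon^a$ with $m$ rows each, set

$$\underline F_1 = \Phi^{A_1}\phi(F_1), \quad \underline F_2 = \Phi^{A_2}\phi(F_2), \quad \underline P = \Psi^{A_1}\psi(P), \quad \underline R = \Xi^{A_1}\xi(R), \quad \underline D = \Upsilon^{A_1}\upsilon(D).$$

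When $A_2 = *$, we let $\underline F_2$ be the scalar $1$.

### 5.2 Estimation of the Operators

For $a \in [l]$, $b \in [l] \cup \{*\}$ and $x \in [n]$, the *observable blocks* are

$$\begin{aligned}
\Sigma^a &= \mathbf E[\underline F_1 \underline P^\top \mid A_1 = a], & D^{b|a}(v) &= \mathbf E\big[\, [[A_2 = b]]\, (v \underline R)\, \underline F_2 \underline P^\top \mid A_1 = a \big], \\
\Lambda^a &= \mathbf E[\underline R\, \underline D^\top \mid A_1 = a], & d^a_x &= \mathbf E\big[\, [[X = x]]\, \underline D^\top \mid A_1 = a \big].
\end{aligned}$$

They define the operators

$$C^{b|a}(v) = D^{b|a}(v) (\Sigma^a)^{-1}, \qquad c^a_x = d^a_x (\Lambda^a)^{-1}, \qquad c^1_a = \mathbf E\big[\, [[A_1 = a]]\, \underline F_1 \mid B = 1 \big]. \tag{3}$$

The *SVD projections* are obtained from singular value decompositions of

$$\Omega^a_1 = \mathbf E[\phi(F_1) \psi(P)^\top \mid A_1 = a], \qquad \Omega^a_2 = \mathbf E[\xi(R) \upsilon(D)^\top \mid A_1 = a].$$

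The rows of $\Phi^a$ and $\Psi^a$ are the top $m$ left and right singular vectors of $\Omega^a_1$. The rows of $\Xi^a$ and $\Upsilon^a$ are those of $\Omega^a_2$.

**Definition.** *The $h$'th columns of $I^a, J^a, K^a, W^a$ are the respective means of $\phi(F_1), \psi(P), \xi(R), \upsilon(D)$ given $(A_1,H_1) = (a,h)$. The matrix $\Gamma^a$ is diagonal, with entries $\Pr(H_1 = h \mid A_1 = a)$.*

The hypotheses, imposed for every label $a$, are conditions 6.1 and 6.2 of Stratos et al. As there, conditioning on a label presupposes that it has positive probability.

**Condition 1.** Each of $I^a, J^a, K^a, W^a$ has rank $m$.

**Condition 2.** The diagonal of $\Gamma^a$ is positive.

**Theorem 5.1.** *Under conditions 1 and 2, take the SVD projections and set $G^a = \Phi^a I^a$ and $H^a = \Xi^a K^a$. Then $\Sigma^a, \Lambda^a, G^a, H^a$ are invertible, and the operators (3) satisfy (1). The same holds for any other projections that make all $\Sigma^a$ and $\Lambda^a$ invertible.*

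The complete proof is in the appendix. It identifies no singular subspaces and uses no pseudo-inverses. It also does not need the invertibility of $\Psi^a J^a$ and $\Upsilon^a W^a$, or separate factorizations of the five blocks. One identity, Eq. (5), does this work. It is used once for the future and past, and once for the present and destiny.

## 6 The Spectral Estimation Algorithm

Given $M$ independent skeletal sequences, the algorithm treats every position of every sequence as a sample. It estimates $\Omega^a_1$ and $\Omega^a_2$ by averages, takes their SVD projections, and evaluates (3) with averages in place of expectations.

**Corollary 6.1.** *Under conditions 1 and 2, for each input $x_1 \dots x_N$, the marginals computed from the estimated operators converge almost surely to $\mu(a,i)$ as $M \to \infty$.*

The estimated singular vectors need not converge. However, theorem 5.1 applies to each of their limit points, so a compactness argument suffices. This argument gives no rate. For finite-sample bounds in related models, see Foster et al. (2012) and Cohen et al. (2014).

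## 7 A Counterexample

We now show why (2) is needed. Take $l = m = n = 1$, with continuation probability $q \in (0,1)$ and stopping probability $1-q$. Let all features equal $1$. Both conditions hold, and the SVD projections may all be taken to be $1$.

In this model (3) gives $c^1_a = c^a_x = 1$ and $C^{*|a}(1) = \Pr(i = N)$. On the input of length one, the forward-backward algorithm therefore returns $\Pr(i = N)$, whereas the true marginal is $1-q$. Under the printed distribution $p(s)/N$ with $q = 1/2$,

$$\Pr(i = N) = \sum_{N \ge 1} \frac{2^{-N}}{N} = \ln 2 \ne \frac12.$$

By theorem 4.1, these operators cannot have the form (1) for any $G^a$ and $H^a$.

The same example determines the repair. Suppose that $\Pr(s,i) \propto w(N)\, p(s)$ for a fixed weight function $w$, and that the theorem holds for every $q$. The equation $\Pr(i=N) = 1-q$ becomes

$$\sum_{N \ge 1} w(N)\, q^{N-1} = (1-q) \sum_{N \ge 1} N\, w(N)\, q^{N-1}.$$

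Comparing coefficients of $q^{N-1}$ gives $(N-1)\, w(N) = (N-1)\, w(N-1)$ for $N \ge 2$. Thus $w$ is constant, which is (2).

## 8 Conclusion

The observable form of an R-HMM follows from one regression identity and one step of the generative process. The invertibility of the hidden changes of basis is a special case of that identity and needs no lemma of its own. The theorem holds under its original rank and positivity conditions, provided that all positions are weighted equally.

## Appendix

*Proof of theorem 4.1.* By (1), $C^{b|a}(c^a_x) = G^b T^{b|a} \mathrm{diag}(o^a_x) (G^a)^{-1}$. Adjacent $G$'s cancel in a product, so

$$C^{*|a_N}(c^{a_N}_{x_N}) \cdots C^{a_2|a_1}(c^{a_1}_{x_1})\, c^1_{a_1} = f^{a_N} \mathrm{diag}(o^{a_N}_{x_N}) \cdots T^{a_2|a_1} \mathrm{diag}(o^{a_1}_{x_1})\, \pi^{a_1}.$$

Written out in coordinates, the right side is the sum of $p(s)$ over $h_1 \dots h_N$. Unrolling the recursions shows that $\beta^i_a \alpha^i_a$ is the sum of the left side over all label sequences with $a_i = a$. □

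*Proof of lemma 5.1.* By (2), conditioning on $i = k$ gives $s$ the distribution $p$ conditioned on $N \ge k$. For $k = 1$ this is (iii).

The event $N \ge k$ says only that the process produces a $k$'th pair. If we also condition on everything generated up to and including that pair, the future is a run from $(a_k,h_k)$. If we instead condition on all of $s$ except $x_k$, the only factor of $p(s)$ that varies is $o(x_k|a_k,h_k)$. Both conditional distributions depend only on the value of the marked pair. They therefore persist when we average over $k$ and the other hidden states, which gives (i) and (ii). □

*Proof of theorem 5.1.* Fix $a$, and condition on $A_1 = a$ until the last paragraph. For an integrable random column vector $Y$, let $\langle Y \rangle$ be the matrix whose $h$'th column is $\mathbf E[Y \mid H_1 = h]$. Thus $\langle \underline F_1 \rangle = G^a$ and $\langle \underline R \rangle = H^a$. If $Y$ and $Z$ are integrable and independent given $H_1$, then $YZ^\top$ is integrable, and summing over the values of $H_1$ gives

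$$\mathbf E[Y Z^\top] = \langle Y \rangle\, \Gamma^a \langle Z \rangle^\top. \tag{4}$$

**The regression identity.** By (4) and lemma 5.1(i), $\Omega^a_1 = I^a \Gamma^a (J^a)^\top$. This has rank $m$, because $I^a$ is injective and $\Gamma^a (J^a)^\top$ maps onto $\mathbb R^m$. Hence $\Sigma^a = \Phi^a \Omega^a_1 (\Psi^a)^\top$, the diagonal matrix of the top $m$ singular values, is invertible. This is the only use of the SVD.

Put $Q = \Gamma^a \langle \underline P \rangle^\top (\Sigma^a)^{-1}$. By (4), every integrable function $Y$ of $F_1$ satisfies $\mathbf E[Y \underline P^\top] (\Sigma^a)^{-1} = \langle Y \rangle Q$. For $Y = \underline F_1$ this reads $\mathrm{Id} = G^a Q$. So the square matrix $G^a$ is invertible with inverse $Q$, and

$$\mathbf E[Y \underline P^\top] (\Sigma^a)^{-1} = \langle Y \rangle (G^a)^{-1} \qquad \text{for every integrable function } Y \text{ of } F_1. \tag{5}$$

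By lemma 5.1(ii), the same two paragraphs apply with $(R, D, \Omega^a_2)$ in place of $(F_1, P, \Omega^a_1)$. So $\Lambda^a$ and $H^a$ are invertible, and

$$\mathbf E[Y \underline D^\top] (\Lambda^a)^{-1} = \langle Y \rangle (H^a)^{-1} \qquad \text{for every function } Y \text{ of } R. \tag{6}$$

**The operators.** In (6), take $Y = [[X = x]]$. Then $\langle Y \rangle = o^a_x$, so $c^a_x = o^a_x (H^a)^{-1}$.

In (5), take $Y = (v \underline R)\, [[A_2 = b]]\, \underline F_2$, so that the left side is $C^{b|a}(v)$. In a run from $(a,h)$, the factor $v \underline R$ depends only on the first emission and has mean $[vH^a]_h$. Independently, the process moves to $(b,h')$ with probability $[T^{b|a}]_{h',h}$. After that move $F_2$ is a run from $(b,h')$, so by lemma 5.1(i), $\underline F_2$ is integrable and its mean is the $h'$'th column of $G^b$. For $b = *$ this last claim is just $\underline F_2 = G^* = 1$. Hence $\langle Y \rangle = G^b T^{b|a} \mathrm{diag}(vH^a)$, and (5) gives

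$$C^{b|a}(v) = G^b\, T^{b|a}\, \mathrm{diag}(vH^a)\, (G^a)^{-1}.$$

Finally, condition only on $B = 1$. By lemma 5.1(iii), the first pair is $(a,h)$ with probability $\pi(a,h)$, and $F_1$ is then a run from $(a,h)$. Thus $c^1_a = G^a \pi^a$. □

*Proof of corollary 6.1.* Let $g$ be an integrable function of the marked sequence. Apply the strong law of large numbers to the per-sequence totals of $g$ and to the lengths. It shows that the average of $g$ over all training positions tends almost surely to

$$\frac1L \sum_s p(s) \sum_{i=1}^N g(s,i) = \mathbf E[g].$$

The blocks and $c^1_a$ are polynomials in the projections and in finitely many moments of the unprojected features. These moments exist by the independence arguments in the preceding proof. Fix an outcome on which all their estimates converge.

The estimated projections have orthonormal rows, so they lie in a compact set. Every subsequence of sample sizes thus has a further subsequence along which they converge. Along it, the estimated blocks and $\hat c^1_a$ converge to their true values for the limiting projections.

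The matrix $\hat\Sigma^a$ is diagonal and holds the top $m$ singular values of $\hat\Omega^a_1$. Singular values are continuous and $\Omega^a_1$ has rank $m$, so the limit of $\hat\Sigma^a$ is invertible. The same holds for $\hat\Lambda^a$. The estimated operators are therefore defined for large $M$, and by theorem 5.1 they converge along the chosen subsequence to operators of the form (1). By theorem 4.1, the computed marginals converge along it to $\mu(a,i)$. Since every subsequence has a further subsequence with this limit, the whole sequence converges. □

## References

B. Balle, X. Carreras, F. M. Luque, and A. Quattoni. 2014. Spectral learning of weighted automata: A forward-backward perspective. *Machine Learning*, 96:33–63.

B. Boots and G. J. Gordon. 2012. Two-manifold problems with applications to nonlinear system identification. In *Proceedings of ICML*. arXiv:1206.4648.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2012. Spectral learning of latent-variable PCFGs. In *Proceedings of ACL*, pages 223–231.

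S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2013. Experiments with spectral learning of latent-variable PCFGs. In *Proceedings of NAACL-HLT*, pages 148–157.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2014. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*, 15:2399–2449.

D. P. Foster, J. Rodu, and L. H. Ungar. 2012. Spectral dimensionality reduction for HMMs. arXiv:1203.6130.

A. Hefny, C. Downey, and G. J. Gordon. 2015. Supervised learning for dynamical system learning. In *Advances in Neural Information Processing Systems*. arXiv:1505.05310.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480. arXiv:0811.4413.

H. Jaeger. 2000. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398.

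M. J. Johnson. 2012. A simple explanation of a spectral algorithm for learning hidden Markov models. arXiv:1204.2477.

K. Stratos, A. M. Rush, S. B. Cohen, and M. Collins. 2013. Spectral learning of refinement HMMs. In *Proceedings of CoNLL*, pages 56–64.
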